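\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Fully Nonparametric Changes-in-Changes with Group Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study changes-in-changes (CIC) when the outcome is an unknown increasing function of an individual level and a group level unobservable, and both are distributed differently in the treated and control pools. \cite{cf} identify the counterfactual in this setting under a single index restriction and leave the fully nonparametric case open. We settle that case for continuous models. The sharp identified set is indexed by one scalar. With connected supports, it is at most countable unless the pre-treatment production function is a transformation of an additive one. It is a single point under a verifiable condition on the marginal rate of substitution, and also for almost every production function, with any number of nested levels. In the two-level model, a minimum distance estimator is asymptotically normal and as precise as the CIC estimator that knows how individual ranks correspond across the pools.

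\medskip
\noindent\textbf{Keywords:} Changes-in-changes, group heterogeneity, nonseparable models, sharp identification.\\
\noindent\textbf{JEL Codes:} C14, C21, C23
\end{abstract}

\section{Introduction}

Policies are often assigned to schools, firms or counties, and the treated units may differ from the others both in their members and in their own quality. The changes-in-changes (CIC) model of \cite{ai} has one scalar unobservable, so it cannot separate these two kinds of selection. \cite{cf} add a second unobservable at the group level. Their Theorem 1 identifies the counterfactual in three cases: the individual unobservable has the same distribution in the treated and control pools, the group unobservable does, or the two enter through a time-invariant index. They pose the case with none of these restrictions as an open problem. Other approaches to multivariate unobservables use further information, such as a vector of outcomes with a cyclically monotone trend \citep{tgr} or repeated outcomes satisfying completeness conditions \citep{ishimaru}.

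In this paper, we solve the open problem for continuous models, with the same scalar outcome and the same two periods. The pre-treatment data give one quantile surface for each pool. The two surfaces differ by a change of individual ranks and a change of group ranks. Thus two unknown functions of one variable must reproduce a known function of two variables. We show that the solutions of this equation give the sharp identified set, and that they are indexed by a scalar. A continuum of solutions requires an additive production function. When the marginal rate of substitution departs from the additive form everywhere, four quantiles of the treated pool determine the solution. For almost every production function the solution is unique, whatever the distributions of the unobservables and however many levels of grouping there are. Finally, having to estimate the correspondence between individual ranks costs nothing to first order. We compare these results with earlier work, and credit the tools we borrow, in Sections \ref{sec.cf} and \ref{sec.other}.

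\subsection{The Model}

We use the model of \cite{cf}. The groups $g=1,\ldots,G$ are split into a treated pool $\mathcal{G}^I$ and a control pool $\mathcal{G}^N$, and group $g$ has $n_g$ members. The periods are $t=0,1$. The observed outcome $Y_{igt}$ equals the treated potential outcome $Y^I_{igt}$ when $g\in\mathcal{G}^I$ and $t=1$. Otherwise it equals
\begin{equation}\label{eq.model}
Y^N_{igt}=h_t(U_{igt},V_{gt}),
\end{equation}
where $U_{igt}$ and $V_{gt}$ are unobserved scalars. In their leading example, $Y$ is a test score, $U$ is a student's ability and $V$ is the quality of the school. We assume no relation between $h_0$ and $h_1$. For instance, a new curriculum may raise the return to ability and lower the return to school quality, which a time-invariant index does not permit.

Section \ref{sec.cic} characterizes identification in this model. Section \ref{sec.multi} proves generic identification with two or more levels, and Section \ref{sec.est} treats estimation. All proofs are in the Appendix.

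\section{Changes-in-Changes without an Index Structure}\label{sec.cic}

Let $Y^N_{gt}(\tau_U)$ be the $\tau_U$-th quantile of $Y^N_{igt}$ within group $g$, that is, conditional on $V_{gt}$. Let $Y^N_{kt}(\tau_U,\tau_V)$ be the $\tau_V$-th quantile of $Y^N_{gt}(\tau_U)$ across the groups of pool $k\in\{I,N\}$. Our target is the function $Y^N_{I1}$, and in particular its value at a fixed $\tau^*=(\tau_U^*,\tau_V^*)\in(0,1)^2$.

\begin{assum}\label{a.mono}
$h_0$ and $h_1$ are strictly increasing in each argument.
\end{assum}
\begin{assum}\label{a.ind}
$U_{igt}$ is independent of $V_{gt}$.
\end{assum}
\begin{assum}\label{a.dist}
The distributions of $U_{igt}$ and $V_{gt}$ depend on $(i,g,t)$ only through the pool $k$ containing $g$. Their distribution functions, quantile functions and supports are $F_{U_k},Q_{U_k},S(U_k)$ and $F_{V_k},Q_{V_k},S(V_k)$.
\end{assum}
\begin{assum}\label{a.supp}
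$S(U_I)\subseteq S(U_N)$ and $S(V_I)\subseteq S(V_N)$.
\end{assum}
\begin{assum}\label{a.cont}
The four distributions have no atoms, and $h_0,h_1$ are continuous on $S(U_N)\times S(V_N)$.
\end{assum}

Assumptions \ref{a.mono}--\ref{a.supp} are those of \cite{cf}. Their proof also uses the absence of atoms, through the identity $\Pr(U\le Q_U(\tau))=\tau$. We add continuity so that quantiles pass through $h_t$. Some results need one more condition.

\begin{assum}\label{a.int}
The four supports are intervals.
\end{assum}

Write $Q_{Y_{kt}(\tau_U)}$ and $F_{Y_{kt}(\tau_U)}$ for the quantile and distribution functions, across pool $k$, of the observed within-group $\tau_U$-th quantile. The population data reveal the three surfaces
\[
A(x,y)=Q_{Y_{N0}(x)}(y),\qquad B(a,b)=Q_{Y_{I0}(a)}(b),\qquad C(x,y)=Q_{Y_{N1}(x)}(y).
\]
Throughout, $(a,b)$ are ranks in the treated pool and $(x,y)$ are ranks in the control pool. A \emph{match} is a pair $m=(\phi,\psi)$ of functions from $(0,1)$ to $(0,1)$ such that
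\begin{equation}\label{eq.match}
A(\phi(a),\psi(b))=B(a,b)\quad\text{for all }(a,b)\in(0,1)^2.
\end{equation}
The set $\M$ of matches is determined by the data. It contains the true correspondence of ranks,
\[
m_0=(\phi_0,\psi_0)=(F_{U_N}\circ Q_{U_I},\,F_{V_N}\circ Q_{V_I}).
\]
Let $\mathcal{S}=\{\phi(\tau_U^*):(\phi,\psi)\in\M\}$ and $s^*=\phi_0(\tau_U^*)$, and define
\begin{equation}\label{eq.theta}
\theta(s)=Q_{Y_{N1}(s)}\Big(F_{Y_{N0}(s)}\big(Q_{Y_{I0}(\tau_U^*)}(\tau_V^*)\big)\Big).
\end{equation}

\begin{theorem}\label{thm.sharp}
Under Assumptions \ref{a.mono}--\ref{a.cont}, with or without Assumption \ref{a.int}, the following hold.
\begin{enumerate}
\item[(i)] The sharp identified set for the function $Y^N_{I1}$ is $\{C\circ m:m\in\M\}$.
\item[(ii)] If $(\phi,\psi)$ and $(\tilde\phi,\tilde\psi)$ are distinct matches, then either $\phi<\tilde\phi$ and $\psi>\tilde\psi$ everywhere, or both inequalities are reversed. For $s\in\mathcal{S}$, the only match with $\phi(\tau_U^*)=s$ is given by
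\begin{equation}\label{eq.explicit}
\psi_s(b)=F_{Y_{N0}(s)}\big(B(\tau_U^*,b)\big),\qquad A\big(\phi_s(a),\psi_s(\tau_V^*)\big)=B(a,\tau_V^*).
\end{equation}
\item[(iii)] $Y^N_{I1}(\tau^*)=\theta(s^*)$, and its sharp identified set is $\{\theta(s):s\in\mathcal{S}\}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm.sharp} reduces the problem to a search over one number. For each $s$, one computes \eqref{eq.explicit} and keeps $s$ if the result is well defined and satisfies \eqref{eq.match}. The set remains sharp when groups or individuals are followed over time, because the structures constructed in the proof generate the same observed outcomes almost surely.

\begin{remark}\label{rem.fail}
The set is not always a point. Let $h_0=u+v$ and $h_1=u+2v$. Let the unobservables be standard normal in the control pool, and $N(c,1)$ and $N(-c,1)$ in the treated pool. Then $A,B,C$ do not depend on $c$, while $Y^N_{I1}(1/2,1/2)=-c$.
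\end{remark}

We now give conditions for point identification. Call a function $E$ on an open rectangle \emph{smooth} if it is continuously differentiable with strictly positive partial derivatives. Its marginal rate of substitution is $r_E=\partial_1E/\partial_2E$. For $x_1<x_2$ and $y_1<y_2$, put
\[
D_E(x_1,x_2,y_1,y_2)=r_E(x_1,y_1)\,r_E(x_2,y_2)-r_E(x_1,y_2)\,r_E(x_2,y_1).
\]
Quantile functions and surfaces at levels $0$ and $1$ are understood as limits.

\begin{theorem}\label{thm.point}
Under Assumptions \ref{a.mono}--\ref{a.cont}, the function $Y^N_{I1}$ is point identified in each of the following cases.
\begin{enumerate}
\item[(i)] It is known that $Q_{V_I}(b_0)=Q_{V_N}(y_0)\in\R$ for one given pair $b_0,y_0\in[0,1]$. Then $s^*$ is the unique root of $A(s,y_0)=B(\tau_U^*,b_0)$. One known equality $Q_{U_I}(a_0)=Q_{U_N}(x_0)\in\R$ also suffices.
\item[(ii)] $S(U_I)$ and $S(U_N)$ are bounded with the same minimum and maximum, or this is true of $S(V_I)$ and $S(V_N)$. Then $\M=\{m_0\}$.
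\item[(iii)] Assumption \ref{a.int} holds, and $E$ is smooth with $D_E$ nowhere zero, where $E$ is either $A$ or the restriction of $h_0$ to the interior of $S(U_N)\times S(V_N)$. Then $\M=\{m_0\}$. Indeed, for any $a_1<a_2$ and $b_1<b_2$, the four equations
\begin{equation}\label{eq.four}
A(x_i,y_j)=B(a_i,b_j),\qquad i,j\in\{1,2\},
\end{equation}
have the unique solution $x_i=\phi_0(a_i)$, $y_j=\psi_0(b_j)$.
\end{enumerate}
\end{theorem}

Case (i) replaces the equality of two distributions by the equality of one quantile. It is enough that the median school, or the worst school, is of the same quality in both pools. Case (ii) needs only that ability has the same bounded range in both pools, and the researcher need not know that it does.

Case (iii) uses no information on the unobservables beyond the maintained assumptions. It holds when the marginal rate of substitution is strictly log-supermodular or strictly log-submodular. For example, let $h_0(u,v)=v+\sigma(v)u$ for $u\ge0$, where $\sigma$ is positive, nondecreasing and continuously differentiable. Then $D_{h_0}$ has the sign of $(u_2-u_1)\{\sigma'(v_1)-\sigma'(v_2)\}$. So if the return to ability is strictly convex or strictly concave in school quality, the counterfactual is identified for every $h_1$.

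\subsection{When Point Identification Fails}

Call a function $E$ \emph{additive} if $E(x,y)=H(\alpha(x)+\beta(y))$ with $H,\alpha,\beta$ continuous and strictly increasing. Under Assumption \ref{a.int}, $A$ is additive exactly when $h_0$ is additive on the interior of the control support, and $B$ is additive exactly when $h_0$ is additive on the interior of the treated support. Let $\Gamma$ be the group of pairs $\gamma=(\gamma_1,\gamma_2)$ of increasing bijections of $(0,1)$ with $A\circ\gamma=A$. The next theorem uses no derivatives.

\begin{theorem}\label{thm.structure}
Under Assumptions \ref{a.mono}--\ref{a.int}, the following hold.
\begin{enumerate}
\item[(i)] If $B$ is not additive, every point of $\mathcal{S}$ is isolated, so the identified set is at most countable. It is finite if, in addition, $S(U_N)$ and $S(V_N)$ are compact.
\item[(ii)] If $A=H(\alpha+\beta)$ is additive, the matches are exactly the pairs with $\alpha\circ\phi=\alpha\circ\phi_0+c$ and $\beta\circ\psi=\beta\circ\psi_0-c$. Here $c$ ranges over the interval of constants for which the right-hand sides stay in the ranges of $\alpha$ and $\beta$.
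\item[(iii)] Suppose it is known that $S(U_I)=S(U_N)$ and $S(V_I)=S(V_N)$. Then the sharp identified set is $\{C\circ\gamma\circ m_0:\gamma\in\Gamma\}$. Hence $Y^N_{I1}$ is point identified if and only if $C\circ\gamma=C$ for all $\gamma\in\Gamma$. Exactly one of three cases occurs.
\begin{enumerate}
\item[(a)] $\Gamma$ is trivial.
\item[(b)] $\Gamma$ is infinite cyclic. In this case $A(x,y)=H(\alpha(x),\beta(y))$ for increasing bijections $\alpha,\beta:(0,1)\to\R$ and a function with $H(p+1,q-1)=H(p,q)$.
\item[(c)] $A$ is additive with $\alpha$ and $\beta$ onto $\R$. In this case the sharp set for $Y^N_{I1}(\tau^*)$ is $\{C(x,y):A(x,y)=B(\tau^*)\}$, and the function $Y^N_{I1}$ is point identified if and only if $C$ is a strictly increasing function of $A$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Thus the continuum in Remark \ref{rem.fail} is due to additivity. Only then can ability be exchanged for school quality, in arbitrarily small amounts, without changing any pre-treatment score. The last condition in (c) is the index restriction of \cite{cf}. With equal supports, that restriction is therefore necessary in case (c) and superfluous in case (a).

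Case (b) does occur. The function $h_0=2(u+v)+\sin(u-v)$ on $\R^2$ is invariant under $(u,v)\mapsto(u+\pi,v-\pi)$. It is not additive, because $D_{h_0}(0,\pi,0,\pi)=9-1/9\ne0$; see Lemma \ref{lem.mrs}.

\subsection{Testable Implications}

The model remains refutable without the three restrictions of \cite{cf}. The following theorem gives everything it implies about the three surfaces.

\begin{theorem}\label{thm.test}
\begin{enumerate}
\item[(i)] Let $A,B,C$ be continuous functions on $(0,1)^2$, strictly increasing in each argument. They are generated by a structure satisfying Assumptions \ref{a.mono}--\ref{a.int} if and only if $\M\neq\emptyset$.
\item[(ii)] Under Assumptions \ref{a.mono}--\ref{a.int} with $S(U_N)$ compact, $S(U_I)=S(U_N)$ holds if and only if some match has $\phi$ onto $(0,1)$. The same is true for $V$ and $\psi$.
\end{enumerate}
\end{theorem}

For example, an additive $A$ together with a nonadditive $B$ refutes the model. Part (ii) makes the condition in Theorem \ref{thm.point}-(ii) verifiable once compactness is granted. The condition on $A$ in Theorem \ref{thm.point}-(iii) involves only the control pool before treatment.

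\section{Generic Identification with Multilevel Heterogeneity}\label{sec.multi}

We now show that point identification is the typical case. The argument applies to $K\ge2$ nested levels, such as students, classrooms, schools and districts. Let $Y^N=h_t(V^{(1)},\ldots,V^{(K)})$, where $V^{(1)}$ is specific to the individual and $V^{(d)}$ is shared within a unit of level $d$. Model \eqref{eq.model} is the case $K=2$.

\begin{assum}\label{a.multi}
$V^{(1)},\ldots,V^{(K)}$ are independent, and their distributions depend only on the pool. Each distribution is atomless with an interval as support, and each treated support lies in the corresponding control support. The functions $h_0,h_1$ are continuous and strictly increasing in each argument.
\end{assum}

Taking quantiles one level at a time defines $A,B,C$ and $Y^N_{I1}$ on $(0,1)^K$. A match is now a $K$-tuple $m$ of functions from $(0,1)$ to $(0,1)$ with $A\circ m=B$.

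To define genericity, fix an open box $\Omega\subseteq\R^K$ and locally Lipschitz functions $\bar h$ and $w>0$ on $\Omega$. For $\eta\in\R^{10^K}$, let $p_\eta$ be the polynomial of degree at most $9$ in each variable whose coefficient vector is $\eta$.

\begin{theorem}\label{thm.generic}
Under Assumption \ref{a.multi}, the following hold.
\begin{enumerate}
\item[(i)] The sharp identified set for $Y^N_{I1}$ is $\{C\circ m:m\in\M\}$. A match is determined by any $K-1$ coordinates of its value at one point.
\item[(ii)] There is a Lebesgue null set $\mathcal{N}$, depending only on $\bar h$ and $w$, with the following property. Suppose the interior of the control support lies in $\Omega$, and $h_0=\bar h+wp_\eta$ there for some $\eta\notin\mathcal{N}$. Then the equation $A\circ m=B$, restricted to any grid with five quantile levels in each coordinate, has a unique solution. In particular, $Y^N_{I1}$ is point identified.
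\end{enumerate}
\end{theorem}

The exceptional set does not depend on $h_1$, on the grid, or on any of the $2K$ distributions. The perturbations are compatible with monotonicity. For instance, if the partial derivatives of $\bar h$ are bounded below by a positive constant and $w(z)=e^{-\|z\|^2}$, then every small $\eta$ gives an increasing function. This covers $\bar h=u+v$, so almost every small perturbation of Remark \ref{rem.fail} is identified.

\subsection{Comparison with Chen and Feng (2026)}\label{sec.cf}

Under Assumption \ref{a.cont}, identification in all three cases of Theorem 1 in \cite{cf} follows from our results. Their first two cases supply the equality in Theorem \ref{thm.point}-(i) at every quantile level. In their third case, $C=T\circ A$ for some function $T$, so $C\circ m=T\circ B$ for every match. Table \ref{tab} summarizes the differences. We do not revisit their synthetic control results.

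\begin{table}[htbp]
\centering
\caption{Comparison with \cite{cf}}\label{tab}
\begin{tabular}{lll}
\hline\hline
& This paper & \cite{cf}\\
\hline
No added restriction & Sharp set; generically a point & Open\\
Restriction on unobservables & One equal quantile & One equal distribution\\
Restriction on production & $D_{h_0}\neq0$, with $h_1$ free & Same index in $h_0$ and $h_1$\\
Levels of heterogeneity & Any number (Theorem \ref{thm.generic}) & Two\\
Estimation & Asymptotic normality & Consistency\\
\hline
\end{tabular}

\smallskip
{\small The second and third rows are alternative sufficient conditions.}
\end{table}

\subsection{Comparison with Other Identification Arguments}\label{sec.other}

Coordinatewise symmetries of an ordering are studied in measurement theory as factorizable automorphisms \citep{lc}. The Thomsen condition and the derivative criterion for additivity come from web geometry \citep{bb}, and we use the representation theorem of \cite{debreu}. The proof that $\Gamma$ is cyclic in Theorem \ref{thm.structure}-(iii) is H\"older's classical argument for ordered groups. With nested supports the matches need not form a group, so part (i) requires a local argument.

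In econometrics, \cite{df} use group actions to identify triangular models. Points where two distributions cross serve as anchors in \cite{torg} and \cite{dhs}, as they do in Theorem \ref{thm.point}-(i). That a linear specification can be an unidentified exception within a generically identified model is a theme of \cite{ehn}. The use of polynomial perturbations to prove genericity follows \cite{syc}.

\section{Implementation}\label{sec.est}

We return to two levels. As in \cite{cf}, let $\hat A,\hat B,\hat C$ be the sample quantiles across groups of the sample quantiles within groups, and let $\hat F_{Y_{kt}(x)}$ be the corresponding empirical distribution functions. Choose $M\geq2$ and levels $a_1<\cdots<a_M$ and $b_1<\cdots<b_M$ with $\tau^*=(a_{i^*},b_{j^*})$. Write $\xi=(x_1,\ldots,x_M,y_1,\ldots,y_M)$. Its true value $\xi^0$ has $x_i^0=\phi_0(a_i)$ and $y_j^0=\psi_0(b_j)$. Let $\Xi\subset(0,1)^{2M}$ be compact with $\xi^0$ in its interior, and set
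\[
\hat\xi\in\arg\min_{\xi\in\Xi}\sum_{i,j}\big(\hat A(x_i,y_j)-\hat B(a_i,b_j)\big)^2,\qquad
\hat\theta=\hat C(\hat x_{i^*},\hat y_{j^*}).
\]
As a benchmark, a researcher who knew $\phi_0$ could fix any $a\in(0,1)$ and use
\[
\tilde\theta(a)=\hat C\Big(s^*,\ \hat F_{Y_{N0}(\phi_0(a))}\big(\hat B(a,\tau_V^*)\big)\Big).
\]

\begin{assum}\label{a.sample}
(a) Groups are independent, and $(V_{g0},V_{g1})$ is identically distributed within each pool. For each $g$ and $t$, the $U_{igt}$ are i.i.d.\ and jointly independent of $V_{gt}$. (b) As $G\to\infty$, $|\mathcal{G}^k|/G\to\pi_k>0$ and $\sqrt G/n\to0$, where $n=\min_gn_g$. (c) $A,B,C$ are smooth and twice continuously differentiable.
\end{assum}

\begin{assum}\label{a.grid}
$\xi^0$ is the only solution of the equations $A(x_i,y_j)=B(a_i,b_j)$, and the matrix $[r_A(x_i^0,y_j^0)]$ has rank at least two.
\end{assum}

If $D_A$ is nowhere zero, Assumption \ref{a.grid} holds for every grid. In the generic case of Theorem \ref{thm.generic}, uniqueness holds whenever $M\ge5$. This uniqueness rules out additivity of $A$ on the range of $m_0$, so by Lemma \ref{lem.mrs} the rank condition holds once the grid contains suitable levels.

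Let $y^*=\psi_0(\tau_V^*)$, and let $p^*$ be the probability that a control group has $F_{V_N}(V_{gt})\le y^*$ in both periods.

\begin{theorem}\label{thm.est}
Under Assumptions \ref{a.mono}--\ref{a.int}, \ref{a.sample} and \ref{a.grid}, we have $\hat x_i-x_i^0=o_p(G^{-1/2})$ for each $i$, and $\hat\theta-\tilde\theta(a)=o_p(G^{-1/2})$ for each $a$. Moreover, $\sqrt G\,(\hat\theta-Y^N_{I1}(\tau^*))\to_d N(0,\Sigma)$, where
\[
\Sigma=\big(\partial_2C(s^*,y^*)\big)^2\left[\frac{2(y^*-p^*)}{\pi_N}+\left(\frac{\partial_2B(\tau^*)}{\partial_2A(s^*,y^*)}\right)^2\frac{\tau_V^*(1-\tau_V^*)}{\pi_I}\right].
\]
\end{theorem}

When $Q_{U_I}=Q_{U_N}$, the estimator of \cite{cf} is an average of finitely many $\tilde\theta(a)$. It then has the same limit distribution as $\hat\theta$, which does not use that equality. The reason is that first-order noise comes only from the draw of groups. This noise distorts group ranks in the same way at every individual rank, so the $\hat y_j$ absorb it. The limit is for a fixed data generating process; we do not claim uniformity as $h_0$ approaches an additive function.

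\appendix
\section*{Appendix}
\setcounter{equation}{0}\renewcommand\theequation{A.\arabic{equation}}

We repeatedly use the following \emph{sign rule}. Let $E$ be strictly increasing in each argument, and suppose $E(x_i,y_j)=E(x_i',y_j')$ for all $i$ and $j$ in two nonempty index sets. Then $\operatorname{sign}(x_i'-x_i)=-\operatorname{sign}(y_j'-y_j)$ for all $i,j$. Hence this sign depends on neither $i$ nor $j$.

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
The quantile function of an atomless distribution is strictly increasing and left-continuous. Conversely, any such function $f$ is the quantile function of $f(W)$ for a uniform $W$, and $f(W)$ is atomless. Applying this first within groups, using Assumption \ref{a.ind}, and then across groups gives
\begin{equation}\label{eq.rep}
Y^N_{kt}(a,b)=h_t\big(Q_{U_k}(a),Q_{V_k}(b)\big).
\end{equation}
This is the representation used by \cite{cf}. So $A,B,C$ are strictly increasing and left-continuous in each argument. They are continuous under Assumption \ref{a.int}.

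Let $u=Q_{U_I}(a)$. The open sets $(u-\epsilon,u)$ and $(u,\infty)$ have positive probability in the treated pool, hence also in the control pool by Assumption \ref{a.supp}. Therefore $\phi_0(a)\in(0,1)$ and $Q_{U_N}(\phi_0(a))=u$. The same argument applies to $V$. By \eqref{eq.rep}, $m_0\in\M$ and $Y^N_{I1}=C\circ m_0$.

For any match, \eqref{eq.match} shows that $\phi$ is strictly increasing. Taking left limits gives $A(\phi(a-),\psi(b))=B(a,b)$, so $\phi(a-)=\phi(a)$. Under Assumption \ref{a.int} we may also take right limits, so $\phi$ is continuous. The same holds for $\psi$.

\textit{Part (i).} Every structure consistent with the data has the same $A,B,C$. By the above, its counterfactual is $C\circ m$ for some $m\in\M$.

Conversely, fix $m=(\phi,\psi)\in\M$. Keep $h_0$, $h_1$, the control pool and the outcomes $Y^I_{igt}$ unchanged. In the treated pool, let $W=F_{U_I}(U_{igt})$ and $R=F_{V_I}(V_{gt})$, and replace the unobservables by
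\[
\tilde U_{igt}=Q_{U_N}(\phi(W)),\qquad \tilde V_{gt}=Q_{V_N}(\psi(R)).
\]
Their quantile functions are $Q_{U_N}\circ\phi$ and $Q_{V_N}\circ\psi$, and Assumptions \ref{a.mono}--\ref{a.cont} hold. Assumption \ref{a.int} is preserved, since these quantile functions are then continuous. Almost surely,
\[
h_0(\tilde U_{ig0},\tilde V_{g0})=A(\phi(W),\psi(R))=B(W,R)=Y_{ig0}.
\]
So no observed outcome changes. By \eqref{eq.rep}, the new counterfactual is $C\circ m$.

\textit{Parts (ii) and (iii).} The ordering is the sign rule. If $\phi(\tau_U^*)=s$, then $A(s,\psi(b))=B(\tau_U^*,b)$. Since $F_{Y_{N0}(s)}(A(s,y))=y$, this gives $\psi=\psi_s$. The second equation in \eqref{eq.explicit} is \eqref{eq.match} at $b=\tau_V^*$. Finally, $C(s,\psi_s(\tau_V^*))=\theta(s)$.
\end{proof}

\begin{lemma}\label{lem.mrs}
Let $E$ be smooth on an open rectangle, and let $\Phi$ map a grid $x_1<\cdots<x_M$, $y_1<\cdots<y_M$ to the array $(E(x_i,y_j))_{i,j}$. Write $r_{ij}=r_E(x_i,y_j)$.
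\begin{enumerate}
\item[(a)] If $[r_{ij}]$ has rank at least two, the derivative of $\Phi$ is injective.
\item[(b)] $E$ is additive if and only if $D_E\equiv0$.
\item[(c)] If $D_E$ is nowhere zero and $M=2$, then $\Phi$ is injective.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A vector $(\dot x,\dot y)$ in the kernel satisfies $r_{ij}\dot x_i+\dot y_j=0$ for all $i,j$. If it is nonzero, all its entries are nonzero because $r_{ij}>0$. Then $r_{ij}=-\dot y_j/\dot x_i$ has rank one.

(b) Suppose $E=H(\alpha+\beta)$. Adding a small $c$ to each $\alpha(x_i)$ and subtracting it from each $\beta(y_j)$ leaves $\Phi$ unchanged. So $\Phi$ is nowhere locally injective, and $D_E\equiv0$ by (a). Conversely, $D_E\equiv0$ gives $r_E(x,y)=\alpha'(x)/\beta'(y)$ with $\alpha',\beta'$ positive and continuous. In the coordinates $(\alpha,\beta)$, the domain is a rectangle and the two partial derivatives of $E$ are equal. So $E$ is a function of $\alpha+\beta$.

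(c) Suppose two distinct grids have the same values $c_{ij}$. By the sign rule, we may assume $x_i<x_i'$ and $y_j>y_j'$ for all $i,j$. For $s\in[x_1,x_1']$ we have $E(s,y_j')\le c_{1j}\le E(s,y_j)$. So there is a unique $y_j(s)\in[y_j',y_j]$ with $E(s,y_j(s))=c_{1j}$. Next, $E(x_2,y_1(s))\le c_{21}\le E(x_2',y_1(s))$. So there is a unique $x_2(s)$ with $E(x_2(s),y_1(s))=c_{21}$. Since $c_{11}<c_{21}$ and $c_{11}<c_{12}$, we have $s<x_2(s)$ and $y_1(s)<y_2(s)$.

Evaluate $r_{ij}$ on this moving grid. The implicit function theorem gives $dy_j/ds=-r_{1j}$ and $dx_2/ds=r_{11}/r_{21}$. Hence
\[
\frac{d}{ds}E(x_2(s),y_2(s))=\partial_2E(x_2(s),y_2(s))\,\frac{r_{11}r_{22}-r_{12}r_{21}}{r_{21}}\ne0 .
\]
But $E(x_2(s),y_2(s))=c_{22}$ at both $s=x_1$ and $s=x_1'$, which contradicts Rolle's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.point}]
By Theorem \ref{thm.sharp}, it is enough to determine $s^*$.

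\textit{Case (i).} Supports are closed and $h_0$ is continuous, so \eqref{eq.rep} extends to levels $0$ and $1$ when the quantile is finite. With $v=Q_{V_I}(b_0)=Q_{V_N}(y_0)$, the stated equation is $h_0(Q_{U_N}(s),v)=h_0(Q_{U_I}(\tau_U^*),v)$. Its only root is $s^*$. If instead $Q_{U_I}(a_0)=Q_{U_N}(x_0)$, then $\psi_0(\tau_V^*)$ is the only root of $A(x_0,y)=B(a_0,\tau_V^*)$, and $s^*$ is the only root of $A(s,\psi_0(\tau_V^*))=B(\tau^*)$.

\textit{Case (ii).} Let $\underline u$ and $\bar u$ be the common endpoints. Take a match and a level $b$, and put $v=Q_{V_I}(b)$ and $v'=Q_{V_N}(\psi(b))$. By \eqref{eq.match},
\[
h_0(\underline u,v')\le h_0(Q_{U_I}(a),v)\le h_0(\bar u,v')\quad\text{for all }a.
\]
Letting $a\downarrow0$ gives $v'\le v$, and letting $a\uparrow1$ gives $v\le v'$. Thus $\psi(b)=\psi_0(b)$, and the match is $m_0$. The argument for $V$ is symmetric.

\textit{Case (iii).} Any solution of \eqref{eq.four} has $x_1<x_2$ and $y_1<y_2$, so Lemma \ref{lem.mrs}-(c) applies. When $E=h_0$, apply it after mapping the solution by $Q_{U_N}$ and $Q_{V_N}$, which are increasing bijections onto the interiors of the supports.
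\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.structure}]
We use the two-factor representation theorem of \cite{debreu}; see also \citet[Chapter III]{wakker}. It implies that a continuous function $B$ on a product of two open intervals, strictly increasing in each argument, is additive if it satisfies the Thomsen condition: for all $a_1,a_2,a_3,b_1,b_2,b_3$,
\begin{equation}\label{eq.thomsen}
B(a_1,b_2)=B(a_2,b_1)\ \text{ and }\ B(a_2,b_3)=B(a_3,b_2)\ \Longrightarrow\ B(a_1,b_3)=B(a_3,b_1).
\end{equation}

\textit{Part (i).} Suppose $B$ is not additive, so \eqref{eq.thomsen} fails for some six numbers. After exchanging the labels $1$ and $3$ if necessary, $B(a_1,b_3)<B(a_3,b_1)$. Raising $a_1$ and lowering $a_3$ slightly gives
\begin{equation}\label{eq.strict}
B(a_1,b_2)>B(a_2,b_1),\qquad B(a_2,b_3)>B(a_3,b_2),\qquad B(a_1,b_3)<B(a_3,b_1).
\end{equation}
These inequalities survive small changes in all six numbers. Let $J\subset(0,1)$ be a compact interval containing them.

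Suppose $s\in\mathcal{S}$ is not isolated, and let $(\phi,\psi)$ be its match. Take a strictly monotone sequence $s_\ell\to s$ in $\mathcal{S}$, with matches $(\phi_\ell,\psi_\ell)$, $\ell\geq 1$. By Theorem \ref{thm.sharp}-(ii), these matches are pointwise monotone in $\ell$ and lie between $(\phi_1,\psi_1)$ and $(\phi,\psi)$. By continuity of $A$, their pointwise limit is a match. Its first component equals $s$ at $\tau_U^*$, so the limit is $(\phi,\psi)$.

All these functions are continuous and strictly increasing. Hence, for large $\ell$,
\[
f_\ell=\phi^{-1}\circ\phi_\ell\qquad\text{and}\qquad \tilde f_\ell=\psi_\ell^{-1}\circ\psi
\]
are defined on $J$ and converge pointwise to the identity. Since they are monotone, the convergence is uniform. Either both lie strictly above the identity, or both lie strictly below it. For $a,b\in J$,
\begin{equation}\label{eq.shift}
B(f_\ell(a),b)=A(\phi_\ell(a),\psi(b))=B(a,\tilde f_\ell(b)).
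\end{equation}

Start at the left endpoint of $J$ if the two maps lie above the identity, and at the right endpoint otherwise. Iterate each map until its orbit leaves $J$. This takes finitely many steps, because neither map has a fixed point in $J$. List the points of the two orbits within $J$ as $p_0<p_1<\cdots$ and $q_0<q_1<\cdots$. By \eqref{eq.shift}, $B(p_{i+1},q_j)=B(p_i,q_{j+1})$. Therefore $B(p_i,q_j)$ is a strictly increasing function of $i+j$.

Every point of $J$ is within $\sup_J|f_\ell-\mathrm{id}|$ of some $p_i$, and within $\sup_J|\tilde f_\ell-\mathrm{id}|$ of some $q_j$. So for large $\ell$, \eqref{eq.strict} holds with each $a_\nu$ replaced by some $p_{i_\nu}$ and each $b_\nu$ by some $q_{j_\nu}$. This gives
\[
i_1+j_2>i_2+j_1,\qquad i_2+j_3>i_3+j_2,\qquad i_1+j_3<i_3+j_1.
\]
The sum of the first two inequalities contradicts the third. So all points of $\mathcal{S}$ are isolated, and $\mathcal{S}$ is at most countable.

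Now let the control supports be compact. Then $A$ extends continuously to $[0,1]^2$. If $\mathcal{S}$ were infinite, it would contain a strictly monotone sequence. The corresponding matches converge pointwise to nondecreasing functions with values in $[0,1]$ that satisfy \eqref{eq.match}. These limits are strictly increasing because $B$ is, so their values lie in $(0,1)$. They therefore form a match whose point of $\mathcal{S}$ is not isolated, a contradiction.

\textit{Part (ii).} Equation \eqref{eq.match} is equivalent to
\[
\alpha(\phi(a))-\alpha(\phi_0(a))=\beta(\psi_0(b))-\beta(\psi(b))\quad\text{for all }a,b.
\]
This holds exactly when both sides equal one constant $c$. The admissible constants form an intersection of intervals containing $0$.

\textit{Part (iii).} With equal supports, $\phi_0$ and $\psi_0$ are bijections. Conversely, the construction in Theorem \ref{thm.sharp}-(i) yields equal supports for every bijective match. The bijective matches are the pairs $\gamma\circ m_0$ with $\gamma\in\Gamma$. This proves the first two claims.

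The elements of $\Gamma$ are matches for the model with identical pools, in which $B=A$. So the earlier results apply to them. Suppose $\Gamma$ is not trivial.

If $A$ is additive, each element of $\Gamma$ shifts $(\alpha,\beta)$ by some $(c,-c)$. An interval mapped onto itself by a nonzero shift is $\R$, so we are in case (c). Then $\Gamma$ consists of all shifts. It is uncountable and acts transitively on each level set of $A$, which gives the stated identified set. Also, $C$ is invariant exactly when it is a function of $\alpha+\beta$, and this function must be strictly increasing.

Suppose $A$ is not additive. Order $\Gamma$ by first components. This order is total and is preserved by composition. By part (i), the infimum of $\gamma_1(\tau_U^*)$ over $\gamma>\mathrm{id}$ exceeds $\tau_U^*$. Take a nonincreasing sequence of such $\gamma$ approaching the infimum. Its pointwise limit $\bar\gamma$ lies between the identity and the first term of the sequence. So $\bar\gamma$ is a match, and its components are continuous and onto. Hence $\bar\gamma$ is the least element of $\Gamma$ above the identity.

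Since $\bar\gamma_1$ has no fixed point, its iterates at $\tau_U^*$ tend to $0$ and $1$ in the two directions. Thus any $\gamma\in\Gamma$ satisfies $\bar\gamma^j\le\gamma<\bar\gamma^{j+1}$ for some integer $j$. Then $\mathrm{id}\le\bar\gamma^{-j}\circ\gamma<\bar\gamma$, so $\gamma=\bar\gamma^j$ and $\Gamma$ is infinite cyclic. Let $\alpha$ map $[\tau_U^*,\bar\gamma_1(\tau_U^*)]$ linearly and increasingly onto $[0,1]$, and extend it by $\alpha\circ\bar\gamma_1=\alpha+1$. Define an increasing $\beta$ in the same way, with $\beta\circ\bar\gamma_2=\beta-1$. Then $H(p,q)=A(\alpha^{-1}(p),\beta^{-1}(q))$ has the property in (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.test}]
(i) Necessity holds because $m_0\in\M$. For sufficiency, take a match $(\phi,\psi)$. It is continuous and strictly increasing, as in the proof of Theorem \ref{thm.sharp}. Let $\Lambda$ be the logistic distribution function, and set $h_0(u,v)=A(\Lambda(u),\Lambda(v))$ and $h_1(u,v)=C(\Lambda(u),\Lambda(v))$. Take independent unobservables with $Q_{U_N}=Q_{V_N}=\Lambda^{-1}$, $Q_{U_I}=\Lambda^{-1}\circ\phi$ and $Q_{V_I}=\Lambda^{-1}\circ\psi$. By \eqref{eq.rep}, this structure generates $A,B,C$.

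(ii) If the supports are equal, $\phi_0$ is onto. Conversely, suppose a match has $\phi$ onto. The structure built from it in Theorem \ref{thm.sharp}-(i) has the same $\M$ and satisfies the condition of Theorem \ref{thm.point}-(ii). So $\M$ is a singleton, $\phi_0=\phi$ is onto, and the supports are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.generic}]
\textit{Part (i).} The proof of \eqref{eq.rep}, repeated $K$ times, expresses each surface as $h_t$ evaluated at the $K$ quantile functions. The rest of the proof of Theorem \ref{thm.sharp}-(i) treats each coordinate separately and applies unchanged. If two matches agree in $K-1$ coordinates at a point $a$, strict monotonicity of $A$ makes them agree in the remaining one. Varying one coordinate of $a$ at a time then shows that all their component functions agree.

\textit{Part (ii).} A \emph{latent grid} $z$ consists of five numbers $z_{d,1}<\cdots<z_{d,5}$ in the $d$-th side of $\Omega$, for each $d$. Its vertices are $z_\iota=(z_{1,\iota_1},\ldots,z_{K,\iota_K})$ for $\iota\in\{1,\ldots,5\}^K$. Let $\mathcal{Z}\subset\R^{10K}$ be the open set of pairs $(z,z')$ of latent grids with $z_\iota\ne z'_\iota$ for every $\iota$. Let $\mathcal{N}$ be the set of $\eta$ for which some $(z,z')\in\mathcal{Z}$ satisfies
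\begin{equation}\label{eq.linear}
(wp_\eta)(z_\iota)-(wp_\eta)(z'_\iota)=\bar h(z'_\iota)-\bar h(z_\iota)\quad\text{for all }\iota.
\end{equation}

We first show that these $5^K$ linear equations in $\eta$ have full row rank. Draw an arrow from $z_\iota$ to $z'_\iota$ for each $\iota$. Each point has at most one incoming and one outgoing arrow. Along arrows, the $d$-th coordinate is moved by the increasing map $z_{d,i}\mapsto z'_{d,i}$, so it forms a monotone sequence. On a cycle every coordinate would therefore be constant, contrary to $z_\iota\ne z_\iota'$. Hence the arrows form disjoint paths, and there is a function on the vertices with any prescribed differences along the arrows. All vertices lie in a product of sets with at most ten elements each. By Lagrange interpolation in each variable, and since $w>0$, every function on the vertices equals $wp_\eta$ for some $\eta$. This proves the rank claim.

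For each set $P$ of $5^K$ coordinates of $\eta$, let $\mathcal{Z}_P$ be the open subset of $\mathcal{Z}$ on which the corresponding minor is nonzero. These finitely many sets cover $\mathcal{Z}$. On $\mathcal{Z}_P$, Cramer's rule expresses any solution $\eta$ of \eqref{eq.linear} as a locally Lipschitz function of $(z,z')$ and the remaining coordinates of $\eta$. So $\mathcal{N}$ is a finite union of locally Lipschitz images of open sets of dimension $10K+10^K-5^K$. This dimension is less than $10^K$, because $5^K>10K$ for $K\ge2$. Thus $\mathcal{N}$ is null.

Now suppose the matching equations on some grid have two distinct solutions. Each is strictly increasing in every coordinate. Applying the control quantile functions gives latent grids $z\ne z'$ with $h_0(z_\iota)=h_0(z'_\iota)$ for all $\iota$. If $z_\iota=z'_\iota$ for one $\iota$, varying one index at a time gives $z=z'$. So $(z,z')\in\mathcal{Z}$ and \eqref{eq.linear} holds, that is, $\eta\in\mathcal{N}$. For $\eta\notin\mathcal{N}$, all matches therefore agree on every grid, and $\M$ is a singleton.
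\end{proof}

For the last proof, let $R_{gt}=F_{V_k}(V_{gt})$ and
\[
e_{kt}(y)=\frac1{|\mathcal{G}^k|}\sum_{g\in\mathcal{G}^k}1\{R_{gt}\le y\}-y.
\]
By Donsker's theorem, for any $\delta_G\to0$,
\begin{equation}\label{eq.donsker}
\sup_y|e_{kt}(y)|=O_p(G^{-1/2}),\qquad \sup_{|y-y'|\le\delta_G}|e_{kt}(y)-e_{kt}(y')|=o_p(G^{-1/2}).
\end{equation}
The next lemma removes the within-group noise. Its bias term of order $1/n$ is familiar from \cite{jw}.

\begin{lemma}\label{lem.exp}
Let $(E,k,t)$ be $(A,N,0)$, $(B,I,0)$ or $(C,N,1)$. Under Assumptions \ref{a.mono}--\ref{a.int} and \ref{a.sample}, uniformly on compact subsets of $(0,1)^2$,
\begin{align}
\hat P(x,y)\coloneqq\hat F_{Y_{kt}(x)}(E(x,y))&=y+e_{kt}(y)+o_p(G^{-1/2}),\label{eq.cdf}\\
\hat E(x,y)&=E(x,y-e_{kt}(y))+o_p(G^{-1/2}).\label{eq.quant}
\end{align}
\end{lemma}

\begin{proof}
The sample $x$-quantile in group $g$ is $E(W_g(x),R_{gt})$. Here $W_g(x)$ is the $\lceil n_gx\rceil$-th order statistic of $n_g$ independent uniform variables, and it is independent of $R_{gt}$. Its beta distribution gives $|\mathbb{E}W_g(x)-x|\le1/n$ and $\mathbb{E}(W_g(x)-x)^2\le2/n$.

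Let $\lambda(x')$ be the length of the interval $\{\rho\in(0,1):E(x',\rho)\le E(x,y)\}$. Then
\[
\lambda(x')=y-r_E(x,y)(x'-x)+O((x'-x)^2),
\]
uniformly over $x'\in(0,1)$ and over $(x,y)$ in a compact set. This follows from the implicit function theorem for $x'$ near $x$, and from $0\le\lambda\le1$ elsewhere. Almost surely, $\hat P(x,y)-y-e_{kt}(y)$ is the average of the independent variables
\[
\Delta_g=1\{R_{gt}\le\lambda(W_g(x))\}-1\{R_{gt}\le y\}.
\]
They satisfy $\mathbb{E}\Delta_g=O(1/n)=o(G^{-1/2})$ and $\mathbb{E}\Delta_g^2=\mathbb{E}|\lambda(W_g(x))-y|=O(n^{-1/2})=O(G^{-1/4})$. By Bernstein's inequality, their centered average exceeds $\epsilon G^{-1/2}$ in absolute value with probability at most $2\exp(-c_\epsilon G^{1/4})$, where $c_\epsilon>0$. A union bound proves \eqref{eq.cdf} on the points of $G^{-1}\mathbb{Z}^2$ in any compact set.

For other $(x,y)$, let $x^-\le x\le x^+$ be the adjacent multiples of $1/G$. The partial derivatives of $E$ are bounded and bounded away from zero on compact sets. So there are multiples $y^\pm=y+O(1/G)$ of $1/G$ with $E(x^+,y^-)\le E(x,y)\le E(x^-,y^+)$. Since $\hat F_{Y_{kt}(x)}(c)$ is nonincreasing in $x$ and nondecreasing in $c$,
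\[
\hat P(x^+,y^-)\le\hat P(x,y)\le\hat P(x^-,y^+).
\]
Together with \eqref{eq.donsker}, this proves \eqref{eq.cdf}.

Finally, put $y_\pm=y-e_{kt}(y)\pm\epsilon G^{-1/2}$. By \eqref{eq.donsker} and \eqref{eq.cdf}, $\hat P(x,y_-)<y<\hat P(x,y_+)$ on the whole compact set with probability tending to one. On this event, $E(x,y_-)\le\hat E(x,y)\le E(x,y_+)$. Since $\epsilon>0$ is arbitrary, \eqref{eq.quant} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.est}]
By \eqref{eq.match} and the implicit function theorem, $\psi_0$ is continuously differentiable, with $\psi_0'(\tau_V^*)=\partial_2B(\tau^*)/\partial_2A(s^*,y^*)$. Let $\Phi(\xi)=(A(x_i,y_j))_{i,j}$. Let $T\xi$ be $\xi$ with each $y_j$ replaced by $y_j-e_{N0}(y_j)$. Let $\xi^\dagger$ have coordinates $x_i^0$ and $y_j^\dagger=\psi_0(b_j-e_{I0}(b_j))$. By \eqref{eq.quant} and $B=A\circ m_0$, the square root of the objective function equals
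\[
\|\Phi(T\xi)-\Phi(\xi^\dagger)\|+o_p(G^{-1/2})\quad\text{uniformly on }\Xi.
\]
The point with coordinates $x_i^0$ and $y_j^\dagger+e_{N0}(y_j^0)$ lies in $\Xi$ with probability tending to one. By \eqref{eq.donsker}, its image under $T$ is $\xi^\dagger+o_p(G^{-1/2})$. As $\hat\xi$ is a minimizer,
\[
\Phi(T\hat\xi)-\Phi(\xi^\dagger)=o_p(G^{-1/2}).
\]
In particular $\Phi(\hat\xi)\to_p\Phi(\xi^0)$, so $\hat\xi\to_p\xi^0$ by uniqueness and compactness. By Lemma \ref{lem.mrs}-(a), $\|\Phi(\xi)-\Phi(\xi')\|\ge c\|\xi-\xi'\|$ near $\xi^0$ for some $c>0$. Hence $T\hat\xi=\xi^\dagger+o_p(G^{-1/2})$. Using \eqref{eq.donsker} again,
\[
\hat x_i=x_i^0+o_p(G^{-1/2}),\qquad \hat y_j=y_j^\dagger+e_{N0}(y_j^0)+o_p(G^{-1/2}).
\]
Applying \eqref{eq.quant} to $\hat C$ and expanding gives
\begin{equation}\label{eq.if}
\hat\theta-Y^N_{I1}(\tau^*)=\partial_2C(s^*,y^*)\big[e_{N0}(y^*)-e_{N1}(y^*)-\psi_0'(\tau_V^*)e_{I0}(\tau_V^*)\big]+o_p(G^{-1/2}).
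\end{equation}
The variable $1\{R_{g0}\le y^*\}-1\{R_{g1}\le y^*\}$ has variance $2(y^*-p^*)$ in the control pool, and the pools are independent. The central limit theorem gives the stated limit.

For the benchmark, \eqref{eq.quant} gives $\hat B(a,\tau_V^*)=A\big(\phi_0(a),y_{j^*}^\dagger+o_p(G^{-1/2})\big)$. By \eqref{eq.cdf} and \eqref{eq.donsker},
\[
\hat F_{Y_{N0}(\phi_0(a))}\big(\hat B(a,\tau_V^*)\big)=y_{j^*}^\dagger+e_{N0}(y^*)+o_p(G^{-1/2}).
\]
This is the expansion of $\hat y_{j^*}$, so $\tilde\theta(a)$ also satisfies \eqref{eq.if}.
\end{proof}

\end{document}
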